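\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\trace}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Let}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
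\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

\title[Near-optimal constrained stochastic predictive control]{Near-optimal predictive control of linear Gaussian systems under symmetric hard and chance constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider linear systems with additive Gaussian noise, a quadratic cost, symmetric hard bounds on the controls, and a symmetric joint chance constraint with risk at most $1/4$. Given a finite-horizon specification that some causal policy meets, we construct a predictive policy that meets it once the bounds and the root-mean-square cost are relaxed by a factor $K$. The policy solves only deterministic convex programs of polynomial size. The factor $K$ is polylogarithmic in the horizon and the number of constraints, and doubly logarithmic in the inverse risk and in the ratio of the uncontrolled cost to the target cost. It depends on nothing else. Affine disturbance feedback may need a factor of the order of the square root of the dimension. If there is no chance constraint, relaxing the control bound alone brings the cost within a factor $1+\eta$ of the target, with $K$ also polylogarithmic in $1/\eta$. For controllable Lyapunov stable plants, a positive definite state weight and a long enough horizon, this last result extends to the long-run expected average cost, and the closed loop is mean-square bounded.
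\end{abstract}
\maketitle

\section{Introduction}

In its ideal form, stochastic predictive control minimizes an expected cost over all feedback policies. Chatterjee and Lygeros \cite{CL} showed that a suitable choice of cost functions then yields stability and a bound on the long-run expected average cost. They left two matters aside. The first is that the optimization over policies can rarely be carried out. The second is that their bound is not compared with the optimal cost, although they propose it as a way of deciding whether predictive control is an acceptable substitute for optimal control. Together these raise the question studied here: \emph{is there a predictive controller that can be computed and that provably does almost as well as the best causal policy?}

For linear plants with Gaussian noise and constraints, the standard route to computability is to restrict the policies to affine functions of the past noise \cite{GKM}, or of the saturated past noise when the controls are bounded \cite{HCL,CHL}. Stability of such schemes is well understood for Lyapunov stable plants \cite{Ram,MCQ}. Their optimality statements, however, refer to the restricted class; see \cite{DN} for a recent instance. Dynamic programming handles joint chance constraints without this restriction, but needs an approximation such as a grid on the state space \cite{Sch}. Semidefinite lower bounds \cite{WB} can certify a given controller after the fact, but do not bound the gap in advance. For controllers that ignore future noise, the bounds of \cite{YR} are additive, with constants that depend on the problem, and those of \cite{Mes} concern small noise in smooth unconstrained problems. The near-optimality theorem of \cite{SNA} concerns truncation of the horizon, and takes the solution of the multistage stochastic problem as given. We know of no tractable design with a guarantee against all causal policies that covers hard bounds and very small risks, and degrades less than polynomially with the size of the problem.

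We give such a design for symmetric constraints, that is, bounds on Euclidean norms of linear outputs. The loss is measured by the factor by which the specification has to be relaxed. As in \cite{CL}, the design acts through the selection of cost functions. There are three main results.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Consider $M$ constraints on a horizon $T$. The policy that ignores future noise and minimizes the sum of the $p$-th powers of the constrained outputs, with $p\approx\ln M$, is as safe as any causal policy once its constraints are relaxed by a factor of order $(\ln 2M)^{3/2}\ln 2T$. This holds at all risk levels $\delta\le1/2$ at once (Theorem \ref{t:risk}).
\item A cascade of such policies handles hard control bounds, a joint chance constraint and an attainable target for the expected quadratic cost together, up to a polylogarithmic factor. Without the chance constraint the cost is within a factor $1+\eta$ of the target (Theorem \ref{t:main}).
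\item For controllable Lyapunov stable plants with bounded controls, a version with overlapping horizons of sufficient length is mean-square bounded and gives the same kind of guarantee for the long-run expected average cost (Theorem \ref{t:avg}).
\end{itemize}
The difficulty lies in rare events. There nonlinear policies can be better than affine ones by a factor polynomial in the dimension (Example \ref{ex:affine}), so it is not enough to linearize an optimal policy.

Several of our tools are classical. Exponential and power potentials come from online load balancing \cite{Asp,Awe}. The dyadic argument in Appendix \ref{s:appA} follows the proof of the Rademacher--Menshov inequality \cite{KS}. The bound on the drift of a conditioned Gaussian process by its entropy goes back to F\"ollmer \cite{Fol}.

The problem is stated in \S\ref{s:def}. Constraint satisfaction is treated in \S\ref{s:risk}, finite-horizon performance in \S\ref{s:perf}, and stability and long-run performance in \S\ref{s:avg}. The proofs are in Appendices \ref{s:appA}--\ref{s:appC}. Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. Convex programs are assumed to be solved exactly.

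\section{System description}\label{s:def}

Consider the system
\begin{equation}\label{e:sys}
x_{t+1}=A_tx_t+B_tu_t+W_t\xi_{t+1},\qquad x_0\text{ given},\quad t=0,\dots,T-1,
\end{equation}
with states $x_t\in\R^d$ and controls $u_t\in\R^m$. We take each $W_t$ injective, so that the noise can be recovered from the states and controls. If there is no noise at time $t$, then $\xi_{t+1}$ has dimension $0$.

\begin{assumption}\mbox{}
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{a:noise} There is a filtration $(\cF_t)$ such that each $\xi_t$ is standard Gaussian, $\cF_t$-measurable, and independent of $\cF_{t-1}$.
\end{enumerate}
\end{assumption}

A \emph{policy} is a sequence $(u_t)$ adapted to any filtration that satisfies \ref{a:noise}. Thus policies may be nonlinear, history dependent and randomized. We write $z=(x_0,\dots,x_T,u_0,\dots,u_{T-1})$ for the trajectory. The following are given:
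\begin{itemize}[label=$\circ$,leftmargin=*]
\item a cost $\cC(z)=\sum_{t<T}c_t(x_t,u_t)+c_F(x_T)$, where $c_t$ and $c_F$ are non-negative definite quadratic forms;
\item a norm $\norm{u}_\U=\max_{i\le k}\norm{L_iu}$ on the controls, whose unit ball $\U$ may be, for instance, a box or a Euclidean ball;
\item a constraint function $\gamma(z)=\max_{i\le M}\norm{F_iz}$, where the $F_i$ are linear maps into Euclidean spaces.
\end{itemize}
For a risk $\delta>0$ and a target cost $J>0$, the \emph{specification} is
\begin{equation}\label{e:spec}
\max_t\norm{u_t}_\U\le1\ \text{a.s.},\qquad \PP\bigl(\gamma(z)>1\bigr)\le\delta,\qquad \EE[\cC(z)]\le J.
\end{equation}

By linearity,
\begin{equation}\label{e:super}
z=z^\circ+\sum_{t=1}^TH_t\xi_t+\sum_{t=0}^{T-1}G_tu_t,
\end{equation}
where $z^\circ$ is the free response and $H_t,G_t$ are linear maps. Let $\cE_t$ be the sum of the ranges of $G_r$ over $r\ge t$. It consists of the changes to the trajectory that can still be made at time $t$, and $\cE_0\supset\dots\supset\cE_T=\{0\}$. A sequence of \emph{plans} is an adapted sequence $z^0,\dots,z^T$ with
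\begin{equation}\label{e:plans}
z^0\in z^\circ+\cE_0,\qquad z^t\in z^{t-1}+H_t\xi_t+\cE_t.
\end{equation}
Applying at each time $t$ the control $u_t$ listed in $z^t$ defines a policy. Later plans do not alter $u_t$, so the trajectory of this policy is $z^T$.

\section{Constraint satisfaction under predictive control}\label{s:risk}

\subsection{Limitations of the standard designs}

The simplest design minimizes the given cost under the given bounds and ignores future noise. No amount of additional control authority makes it near-optimal.

\begin{example}\label{ex:nominal}
Fix $K\ge1$, and consider the scalar system $x_1=K\xi_1$, $x_2=x_1+bu_1+\alpha\xi_2$, $x_3=x_2+u_2$, with cost $u_1^2+x_3^2$. Let the controller just described use the bound $\abs{u_t}\le K$. If $x_1>K$, it relies on the whole of the free control $u_2$ and leaves $x_1+bu_1\ge K$. Its expected cost is therefore at least $\PP(\xi_1>1)\alpha^2/2$. The policy $u_1=-\sat(x_1/b)$, $u_2=-\sat(x_2)$, where $\sat$ is the projection onto $[-1,1]$, obeys the bound $1$. As $b\to\infty$ its cost tends to $\EE[(\alpha\abs{\xi_2}-1)_+^2]$, which is $o(\alpha^2)$ as $\alpha\downarrow0$. The ratio of the two costs is unbounded.\hfill$\triangle$
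\end{example}

The usual restricted classes of policies lose a polynomial factor.

\begin{example}\label{ex:affine}
By Kashin's theorem \cite{Kas} there is an absolute constant $\alpha>0$ such that, for each $d\ge2$, some $B\in\R^{d\times2d}$ with orthonormal rows maps $[-1,1]^{2d}$ onto a set containing the ball of radius $2\alpha\sqrt d$. After a random rotation of $\R^d$ we may also assume $\max\abs{B_{ji}}\lesssim\sqrt{(\ln d)/d}$. Let $x_1=\alpha\xi_1$ and $x_2=x_1+Bu_1$. A policy with $\norm{u_1}_\infty\le1$ achieves $x_2=0$ when $\norm{\xi_1}\le2\sqrt d$, and applies $u_1=0$ otherwise. It has $\PP(x_2\ne0)\le\ee^{-d/2}$ and $\EE\norm{x_2}^2\lesssim d\ee^{-d/4}$.

Suppose that an affine policy $u_1=\bar u+\Theta\xi_1$ keeps $\norm{u_1}_\infty$ and $\norm{x_2}$ below $K$ with probability at least $1-\ee^{-d/2}$. Then each coordinate of $u_1$, and each projection of $x_2$ on a unit vector, has standard deviation $\lesssim K/\sqrt d$. In the Frobenius norm,
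\[
\alpha\sqrt d\le\norm{\alpha I+B\Theta}_{\rm F}+\norm{\Theta}_{\rm F}\lesssim K.
\]

Suppose instead that $u_{1,i}=\sum_j\varphi_{ij}(\xi_{1,j})$, with $\norm{u_1}_\infty\le K$ almost surely. This includes feedback of the componentwise saturated noise. The essential oscillations of $\varphi_{i1},\dots,\varphi_{id}$ sum to at most $2K$, so $\Theta\Let\EE[u_1\xi_1^\top]$ satisfies $\sum_j\abs{\Theta_{ij}}\le K$. Hence $\abs{\trace B\Theta}\lesssim K\sqrt{d\ln d}$, while
\[
\EE\norm{x_2}^2\ge\norm{\alpha I+B\Theta}_{\rm F}^2\ge(\alpha d+\trace B\Theta)^2/d.
\]
The cost is thus at least of order $d$ unless $K\gtrsim\sqrt{d/\ln d}$.\hfill$\triangle$
\end{example}

\subsection{Constraint satisfaction by selection of the cost function}

Let $p\Let2\lceil\frac12\ln M\rceil+4$. For the output $v=Fz\Let(F_iz)_{i\le M}$ put
\[
\norm{v}_p\Let\Bigl(\sum_i\norm{v_i}^p\Bigr)^{1/p},\qquad\Phi(v)\Let\norm{v}_p^p,
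\]
so that $\gamma(z)\le\norm{Fz}_p\le\ee\gamma(z)$. The \emph{nominal plans for $\gamma$} are obtained by minimizing $\Phi(Fz^t)$ at each step of \eqref{e:plans}. The output $v^t=Fz^t$ is unique by strict convexity, and we take the minimizer $z^t$ of least norm. This is ordinary deterministic predictive control on a shrinking horizon, with cost $\Phi$. The nominal plans \emph{restarted at $s\ge1$} are defined in the same way with $z^\circ$ and $H_1,\dots,H_{s-1}$ replaced by $0$.

\begin{theorem}\label{t:risk}
Consider \eqref{e:sys} under \ref{a:noise}, and let
\[
K_1\Let C(\ln2M)^{3/2}\ln2T
\]
with a sufficiently large absolute constant $C$. Let $\lambda>0$ and $0<\delta\le1/2$. If some policy satisfies $\PP(\gamma(z)>\lambda)\le\delta$, then the nominal plans for $\gamma$ satisfy
\[
\PP\Bigl(\max_{0\le t\le T}\gamma(z^t)>K_1\lambda\Bigr)\le(\delta^2/M)^{12}\le\delta.
\]
The same bound holds for the nominal plans restarted at any fixed time.
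\end{theorem}

The nominal policy does not depend on $\lambda$, on $\delta$, or on the covariance of the noise. Under it, every quantile of $\gamma(z)$ from the median upwards is at most $K_1$ times the least value that any policy can give to that quantile.

The proof rests on two quantities that involve no policy. Write $\Lambda_t\Let FH_t$ and $\cV_t\Let F\cE_t$, and let $\norm{\cdot}_{p'}$ be the norm dual to $\norm{\cdot}_p$. The first quantity is
\begin{equation}\label{e:sigma}
\sigma\Let\max_{1\le t\le T}\sup\Bigl\{\Bigl(\sum_{r\ge t}\norm{\Lambda_r^\top g}^2\Bigr)^{1/2}\Bigm| g\perp\cV_t,\ \norm{g}_{p'}\le1\Bigr\}.
\end{equation}
By duality, for every sequence $h=(h_r)$ and every $t\ge1$,
\begin{equation}\label{e:dual}
\min\Bigl\{\norm{y}_p\Bigm| y\in\sum_{r\ge t}\Lambda_rh_r+\cV_t\Bigr\}\le\sigma\norm{h}.
\end{equation}
So $\sigma$ measures how well a disturbance of unit energy can be rejected when all of it is known from the time at which it begins.

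For the second quantity, define a norm on sequences of outputs $y=(y^t)_{t=1}^T$ by
\begin{equation}\label{e:sq}
[y]\Let\Bigl(\sum_i\Bigl(\sum_t\norm{y_i^t}^2\Bigr)^{p/2}\Bigr)^{1/p}\le\Bigl(\sum_t\norm{y^t}_p^2\Bigr)^{1/2},
\end{equation}
where the inequality is Minkowski's. Put
\[
S(h)\Let\min\bigl\{[y]\bigm| y^t\in\Lambda_th_t+\cV_t\text{ for all }t\bigr\}.
\]
This is a seminorm, and $S(h)\le\sigma\norm{h}$ by \eqref{e:dual} and \eqref{e:sq}. Write $\xi=(\xi_1,\dots,\xi_T)$. If a safe policy exists, both quantities are small:

\begin{proposition}\label{p:nec}
Suppose that \ref{a:noise} holds and that some policy satisfies $\PP(\norm{Fz}_p>1)\le\delta$, where $0<\delta\le1/2$. Let $q\Let2+\ln(1/\delta)$. Then
\[
\sigma\sqrt q\lesssim1,\qquad\norm{S(\xi)}_{L^{pq}}\lesssim\sqrt p,\qquad\norm{v^0}_p\lesssim1.
\]
\end{proposition}

Conversely, the two quantities control the nominal plans:

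\begin{proposition}\label{p:suf}
Suppose that \ref{a:noise} holds. For every $q\ge2$,
\[
\Bigl\lVert\max_t\norm{v^t}_p\Bigr\rVert_{L^{pq}}\lesssim\norm{v^0}_p+p\ln(2T)\bigl(\norm{S(\xi)}_{L^{pq}}+\sigma\sqrt q\bigr).
\]
\end{proposition}

The dependence of $K_1$ on $T$ is sharp for the nominal policy, by the classical example on triangular truncation \cite{KP}.

\begin{example}
Let $P$ be the $d\times d$ matrix with entries $1/(s-t)$ in row $t$ and column $s\ne t$, and zero diagonal. Take scalar $\xi_t$ and $u_t$ for $1\le t\le d$, and $T=d+1$. Let the state accumulate their effects so that $x_T=P\xi-(u_1,\dots,u_d)^\top$, and let $\gamma(z)=\norm{x_T}$. Zero control gives $x_T=P\xi$, and $\norm{P}\le\pi$ by Hilbert's inequality. The nominal policy gives $x_T=P^+\xi$, where $P^+$ is the strictly upper triangular part of $P$. Testing on a constant vector shows that $\norm{P^+}\ge\ln d-1$. As $\delta\downarrow0$, the ratio of the $(1-\delta)$-quantiles tends to $\norm{P^+}/\norm{P}$.\hfill$\triangle$
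\end{example}

\section{Performance under predictive control}\label{s:perf}

Theorem \ref{t:risk} permits the bounds to fail with small probability. Hard bounds must never fail, and the expected cost may be dominated by the events on which they are hardest to respect. We therefore use a cascade of nominal policies. Each level tolerates a much larger cost than the previous one, and in return is much less likely to fail.

Let $J_0$ be the expected cost of zero control, and let $\bar M\Let M+kT+1$. Put $\theta_j\Let4^{2^j}$, and let $n\ge0$ be the least integer with $\theta_n\ge\max\{J_0/J,1/\delta\}$. For $j=0,\dots,n$ define
\[
\gamma_j(z)\Let\max\Bigl\{\max_t\norm{u_t}_\U,\ \sqrt{\cC(z)/(\theta_jJ)},\ \mathbf 1_{\{\theta_j\delta\le1\}}\gamma(z)\Bigr\}.
\]
This is a maximum of $\bar M$ Euclidean norms of linear outputs. From now on $K_1$ is the constant of Theorem \ref{t:risk} with $\bar M$ in place of $M$. The \emph{cascade} works as follows.
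\begin{itemize}[label=$\circ$,leftmargin=*]
\item Each of the levels $0,\dots,n+1$ holds a plan, and one level is active. Initially level $0$ is active, and the other plans are zero.
\item Level $0$ follows the nominal plans for $\gamma_0$. A level $1\le j\le n$ that becomes active at time $s$ follows the nominal plans for $\gamma_j$ restarted at $s$.
\item If at time $t\ge1$ the new plan of the active level $j\le n$ would have $\gamma_j>K_1$, then that level \emph{fails}. It keeps its previous plan from then on, and level $j+1$ becomes active at the same time $t$.
\item Level $n+1$ applies no control: it adds $H_t\xi_t$ to its plan.
\end{itemize}
Each $\xi_t$ is absorbed by exactly one level. The sum of the plans therefore satisfies \eqref{e:plans} and defines a policy. Over the whole horizon this policy solves at most $T+n+2$ unconstrained convex programs, each in at most $mT$ variables.

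When there is no chance constraint we set $M=0$ and $\delta=1/4$, and there is a better choice for level $0$. Consider the convex quadratically constrained program
\begin{equation}\label{e:aff}
J_{\rm aff}\Let\min\bigl\{\EE[\cC(z)]\bigm| u_t\text{ affine in }\xi_1,\dots,\xi_t,\ \EE\norm{L_iu_t}^2\le1\text{ for all }i,t\bigr\}.
\end{equation}
Let $z^{\rm aff}$ be an optimal trajectory, chosen with mean zero if $x_0=0$. Fix $0<\eta\le1$. In the \emph{modified cascade}, level $0$ follows the plans $\EE[z^{\rm aff}\mid\cF_t]$. It fails when a planned control would have $\U$-norm greater than $K_0\Let C\sqrt{\ln(\bar M/\eta)}$, with $C$ sufficiently large. The other levels are unchanged.

\begin{theorem}\label{t:main}
Consider \eqref{e:sys} under \ref{a:noise}. Let $J>0$, $0<\delta\le1/4$ and $0<\eta\le1$, and suppose that some policy meets the specification \eqref{e:spec}. Let
\[
K\Let C\bigl(\ln(\bar M/\eta)\bigr)^{5/2}\ln\ln\bigl(16+J_0/J+1/\delta\bigr)
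\]
with a sufficiently large absolute constant $C$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The cascade satisfies
\[
\max_t\norm{u_t}_\U\le K\ \text{a.s.},\qquad\PP\bigl(\gamma(z)>K\bigr)\le\delta,\qquad\EE[\cC(z)]\le K^2J.
\]
Here one may take $\eta=1$.
\item If there is no chance constraint, the modified cascade satisfies
\[
\max_t\norm{u_t}_\U\le K\ \text{a.s.},\qquad\EE[\cC(z)]\le J_{\rm aff}+\eta J\le(1+\eta)J,
\]
and also $\EE[\cC(z)^2]\lesssim J^2$.
\end{enumerate}
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}[label=\alph*),leftmargin=*]
\item Dividing the trajectory in (i) by $K$ gives a policy that meets \eqref{e:spec} exactly for the plant with $x_0$ and $W_t$ divided by $K$.
\item For rational data, $\ln(16+J_0/J+1/\delta)$ is bounded by a polynomial in $T$ and the number of bits. So $K$ is polylogarithmic in the size of the problem. No stability, controllability or conditioning assumption is made.
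\item The target $J$ is an input to the design, as the attenuation level is in $H_\infty$ control. We do not compute the optimal cost.
\item The constants have not been optimized. In (ii) one could pass from level $0$ directly to zero control, but the square of the threshold would then have to grow like $\ln(J_0/J)$. That is adequate for moderate ratios $J_0/J$. The intermediate levels matter when the ratio is very large, as in Example \ref{ex:affine}, where it is exponential in $d$.
\item The proofs of Theorems \ref{t:risk} and \ref{t:main} use the plant only through \eqref{e:super}. They therefore cover correlated Gaussian noise and linear measurements with Gaussian errors, with $T+2$ in place of $T$. To see this, subtract the known effect of past controls from the measurements, as in \cite{BBN}, and take the normalized innovations as the $\xi_t$. The part of the uncontrolled trajectory that is independent of all measurements is a last noise term, after which no control acts.\hfill$\triangleleft$
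\end{enumerate}
\end{remark}

\section{Stability and long-run performance}\label{s:avg}

We now let \eqref{e:sys} run for all $t\ge0$, with bounded controls and no chance constraint.

\begin{assumption}\mbox{}
\begin{enumerate}[label=(A\arabic*),leftmargin=*,start=2]
\item\label{a:lti} The matrices $A,B,W$ are constant, $\norm{A}\le1$, and $\mathcal R\Let(A^{\kappa-1}B\ \cdots\ B)$ has rank $d$ for some $\kappa\ge1$. The cost per stage is $c(x,u)=x^\top Qx+u^\top Ru$, with $Q$ positive definite and $R$ non-negative definite.
\end{enumerate}
\end{assumption}

Every Lyapunov stable matrix satisfies $\norm{A}\le1$ in a suitable basis. For a policy $\pi$ define
\begin{align*}
J(\pi)&\Let\limsup_{n\to\infty}\frac1n\sum_{t<n}\EE[c(x_t,u_t)],\\
\eps_N(\pi)^2&\Let\limsup_{n\to\infty}\frac1n\sum_{t<n}\EE\bigl\lVert\EE[x_{t+N}\mid\cF_t]\bigr\rVert^2.
\end{align*}
The first is the performance index of \cite{CL}. The second measures how much of the state can be predicted $N$ steps ahead.

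Fix an integer $N$ and numbers $J,\eps,\eta>0$. The \emph{block problem} has horizon $2N$, initial state $0$, noise during the first $N$ steps only, and control set $2\U$. Its cost per stage is $c$, its final cost is $c_F(x)=\eta NJ\eps^{-2}\norm{x}^2$, and its target is $J'\Let(1+2\eta)NJ$. We define a policy $\hat\pi$ by superposition.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item At each time $iN$, $i\ge0$, start a copy of the modified cascade for the block problem, driven by $\xi_{iN+1},\dots,\xi_{(i+1)N}$. At time $(i+2)N$ remove this copy and add its final state $\zeta_i$ to a residual state $y$, which starts from $y_0=x_0$.
\item In each period $[iN,(i+1)N)$, steer $y$ by $\lfloor N/\kappa\rfloor$ rounds of the $\kappa$-step controller $-\mathcal R^+\sat_\rho(A^\kappa y)$ of \cite{Ram,CL}, followed by zero controls. Here $\mathcal R^+$ is the pseudoinverse, $\sat_\rho$ is the projection onto the ball of radius $\rho$, and $\rho>0$ is so small that these controls lie in $\U$.
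\item Apply the sum of this control and the controls of the running copies, of which there are at most two.
\end{itemize}
By linearity, $x_t$ is the sum of $y_t$ and the states of the running copies.

\begin{theorem}\label{t:avg}
Suppose that \ref{a:noise} and \ref{a:lti} hold. There is a constant $a$, depending only on $A,B,Q,R,\kappa$ and $\U$, with the following property. Let $J,\eps>0$ and $0<\eta\le1$, and let
\begin{equation}\label{e:N}
N\ge\max\bigl\{\kappa,\ a\eta^{-4}\bigl(\eps+(\eps^2+\eps^3)/J\bigr)\bigr\}.
\end{equation}
Suppose that some policy $\pi$ with controls in $\U$ has $J(\pi)\le J$ and $\eps_N(\pi)\le\eps$. Then, for every $x_0$, the policy $\hat\pi$ satisfies
\[
\sup_t\norm{u_t}_\U\le K\ \text{a.s.},\qquad\sup_t\EE\norm{x_t}^2<\infty,\qquad J(\hat\pi)\le(1+15\eta)J,
\]
where
\[
K=C\bigl(\ln(2kN/\eta)\bigr)^{5/2}\ln\ln\bigl(16+N\norm{W}_{\rm F}^2(\norm{Q}/J+\eps^{-2})\bigr).
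\]
\end{theorem}

\begin{remark}
By Jensen's inequality, $\eps_N(\pi)^2\le J(\pi)/\lambda_{\min}(Q)$ for every $N$. So the theorem applies to any $J$ above the optimal average cost as soon as $N$ is large enough. If $\pi$ forgets geometrically, say $\eps_N(\pi)\le b\ee^{-N/\tau}$, then it suffices to take $N$ of the order of $\kappa$ plus $\tau$ times a logarithm of the remaining data. In that case $K$ is polylogarithmic in $k,\kappa,\tau$ and $1/\eta$, and depends on the remaining data only through iterated logarithms.\hfill$\triangleleft$
\end{remark}

\appendix

\section{}\label{s:appA}

Here we prove the results of \S\ref{s:risk}. We use two standard facts.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item\label{g:conc} Let $f$ be an $L$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}f\le L^2$, $\PP(f>\EE f+Lx)\le\ee^{-x^2/2}$ for $x\ge0$, and $\norm{f-\EE f}_{L^r}\lesssim L\sqrt r$ for $r\ge1$; see \cite{Led}. In particular, the $L^r$ norm of the length of a Gaussian vector is at most $C\sqrt r$ times its $L^2$ norm.
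\item\label{g:bdg} If each $b_t$ is a function of $\xi_1,\dots,\xi_{t-1}$, then for $q\ge2$
\[
\Bigl\lVert\sum_t\langle b_t,\xi_t\rangle\Bigr\rVert_{L^q}\lesssim\sqrt q\,\Bigl\lVert\sum_t\norm{b_t}^2\Bigr\rVert_{L^{q/2}}^{1/2}.
\]
This is the Burkholder--Davis--Gundy inequality for continuous martingales, with the constant of \cite{CK}, when the $\xi_t$ are realized as increments of a Brownian motion.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{p:nec}]
Let $Z=Fz$ be the output of the given policy.

\emph{The bound on $\sigma$.} Let $g\perp\cV_t$ with $\norm{g}_{p'}\le1$. By \eqref{e:super}, $\langle g,Z\rangle$ is the sum of an $\cF_{t-1}$-measurable variable and the independent centred Gaussian variable $\sum_{r\ge t}\langle\Lambda_r^\top g,\xi_r\rangle$. Let $\sigma_g$ be the standard deviation of the latter; we may assume that it is positive. Among intervals of a given length the centred one has the largest Gaussian measure. So, for a standard normal variable $\chi$,
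\[
\delta\ge\PP\bigl(\abs{\langle g,Z\rangle}>1\bigr)\ge\PP\bigl(\abs{\chi}>1/\sigma_g\bigr).
\]
Since $\delta\le1/2$, this forces $1/\sigma_g\ge2/3$. For $x\ge2/3$ we have $\PP(\abs{\chi}>x)\ge\ee^{-Cx^2}$. Hence $q\lesssim\sigma_g^{-2}$, and $\sigma\sqrt q\lesssim1$.

\emph{Conditioning on success.} Let $\PP'$ be $\PP$ conditioned on $\{\norm{Z}_p\le1\}$, so that $\PP'\le2\PP$. Put $a_t\Let\EE'[\xi_t\mid\cF_{t-1}]$ and $a=(a_t)_t$. The variable
\[
\exp\sum_t\bigl(\langle a_t,\xi_t\rangle-\tfrac12\norm{a_t}^2\bigr)
\]
has mean $1$ under $\PP$, and so mean at most $2$ under $\PP'$. Its logarithm has mean $\frac12\EE'\norm{a}^2$ under $\PP'$. Jensen's inequality gives
\begin{equation}\label{e:drift}
\EE'\norm{a}^2\le2\ln2.
\end{equation}
Now $\EE'Z\in Fz^\circ+\sum_r\Lambda_r\EE'a_r+\cV_0$, and $\norm{\EE'Z}_p\le1$. By \eqref{e:dual} and the minimality of $v^0$ we get $\norm{v^0}_p\le1+\sigma\norm{\EE'a}\lesssim1$.

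\emph{The bound on $S$.} Write $\Delta_tX\Let\EE'[X\mid\cF_t]-\EE'[X\mid\cF_{t-1}]$. The vector $Z-\sum_r\Lambda_r\xi_r$ is $\PP'$-integrable, and its projection onto $\cV_t^\perp$ is $\cF_{t-1}$-measurable. Therefore
\[
\Delta_tZ\in\Lambda_t(\xi_t-a_t)+\sum_{r>t}\Lambda_r\Delta_ta_r+\cV_t.
\]
By \eqref{e:dual}, subtracting from $\Delta_tZ$ a vector of norm at most $\sigma\norm{\Delta_ta}$ gives an element of $\Lambda_t(\xi_t-a_t)+\cV_t$. Using \eqref{e:sq},
\begin{equation}\label{e:Sbound}
S(\xi)\le S(\xi-a)+S(a)\le[(\Delta_tZ)_t]+\sigma\Bigl(\sum_t\norm{\Delta_ta}^2\Bigr)^{1/2}+\sigma\norm{a}.
\end{equation}
The last two terms have $\PP'$-mean $\lesssim\sigma\lesssim1$, by \eqref{e:drift} and orthogonality of martingale increments.

For the first term, fix $i$ and let $\alpha_t\Let\norm{\Delta_tZ_i}^2$. Since $\norm{Z_i}\le1$ under $\PP'$, we have $\EE'[\sum_{r\ge t}\alpha_r\mid\cF_t]\le4+1$. With $\nu=p/2$, successive conditioning gives the energy inequality \cite{Gar}
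\[
\EE'\Bigl(\sum_t\alpha_t\Bigr)^\nu\le\nu!\,\EE'\sum_{t_1\le\dots\le t_\nu}\alpha_{t_1}\cdots\alpha_{t_\nu}\le\nu!\,5^\nu.
\]
Summing over $i$ and using $M^{1/p}\le\ee$, we see that the first term in \eqref{e:Sbound} has $\PP'$-mean $\lesssim\sqrt p$. Thus $\EE'S(\xi)\lesssim\sqrt p$.

By Markov's inequality, the event $\{S(\xi)\le C\sqrt p\}$ has $\PP'$-probability at least $1/2$, and so $\PP$-probability at least $1/4$. Since $S$ is $\sigma$-Lipschitz, \ref{g:conc} and Chebyshev's inequality give $\EE S(\xi)\le C\sqrt p+2\sigma$. By \ref{g:conc} again, $\norm{S(\xi)}_{L^{pq}}\lesssim\sqrt p+\sigma\sqrt{pq}\lesssim\sqrt p$.
\end{proof}

Let $\cD(v',v)\Let\Phi(v')-\Phi(v)-\langle\nabla\Phi(v),v'-v\rangle\ge0$ be the Bregman divergence of $\Phi$.

\begin{lemma}\label{l:breg}
For all outputs $v,v',y$, and every $X\ge\max\{\norm{v}_p,\norm{v'}_p\}$,
\begin{align}
\cD(v+y,v)&\le\tfrac12p^2\sum_i(\norm{v_i}+\norm{y_i})^{p-2}\norm{y_i}^2,\label{e:b1}\\
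\sum_i\bigl(\norm{v_i'}^{p/2}-\norm{v_i}^{p/2}\bigr)^2&\le\cD(v',v),\label{e:b2}\\
\norm{\nabla\Phi(v')-\nabla\Phi(v)}_{p'}^2&\le2\ee p^2X^{p-2}\cD(v',v).\label{e:b3}
\end{align}
\end{lemma}

\begin{proof}
The Hessian of $\norm{v_i}^p$ is at most $p(p-1)\norm{v_i}^{p-2}I$, which gives \eqref{e:b1}.

Put $a=\norm{v_i}$ and $b=\norm{v_i'}$. The $i$-th term of $\cD(v',v)$ is at least $b^p+(p-1)a^p-pa^{p-1}b$. This exceeds $(b^{p/2}-a^{p/2})^2$ by
\[
(p-2)a^p+2(ab)^{p/2}-pa^{p-1}b,
\]
which is non-negative by the inequality of weighted arithmetic and geometric means. This proves \eqref{e:b2}.

For \eqref{e:b3}, let $g=\nabla\Phi(v')-\nabla\Phi(v)$ and $\Gamma=\norm{g}_{p'}\le2pX^{p-1}$. We may assume $X>0$. Choose $y$ with
\[
\norm{y}_p=\frac{\Gamma}{\ee p^2X^{p-2}}\le\frac Xp,\qquad\langle g,y\rangle=-\Gamma\norm{y}_p.
\]
By \eqref{e:b1} and H\"older's inequality, $\cD(v'+y,v')\le\frac12\ee p^2X^{p-2}\norm{y}_p^2=\frac12\Gamma\norm{y}_p$. Hence
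\[
0\le\cD(v'+y,v)=\cD(v',v)+\langle g,y\rangle+\cD(v'+y,v')\le\cD(v',v)-\tfrac12\Gamma\norm{y}_p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:suf}]
The plans are functions of the noise. All their moments are finite, because $\norm{v^t}_p\le\norm{v^{t-1}}_p+\norm{\Lambda_t\xi_t}_p$. By optimality, $g^t\Let\nabla\Phi(v^t)$ is orthogonal to $\cV_t$. Since these spaces decrease,
\begin{equation}\label{e:pyth}
\cD(v^t,v^s)=\Phi(v^t)-\Phi(v^s)-\sum_{s<r\le t}\langle g^s,\Lambda_r\xi_r\rangle\qquad\text{for }s<t.
\end{equation}
In particular, $\Phi(v^t)$ is a submartingale. The plans themselves need not form a martingale, because they are re-optimized. We compensate for this by using \eqref{e:pyth} at all dyadic scales.

Let $\ell\Let\lceil\log_22T\rceil$. For $0\le j\le\ell$, the \emph{$j$-intervals} are the non-empty sets $(i2^j,(i+1)2^j]\cap(0,T]$ with $i\ge0$ an integer. Define
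\[
\cB_j\Let\sum_{j\text{-intervals }(s,t]}\cD(v^t,v^s),\qquad
\beta^p\Let\max\Bigl\{\Phi(v^0),\ \max_j\norm{\cB_j}_{L^q}\Bigr\},
\]
and
\[
X\Let\max_t\norm{v^t}_p,\qquad Y\Let\Bigl(\sum_i\max_t\norm{v_i^t}^p\Bigr)^{1/p},\qquad\bar S\Let\norm{S(\xi)}_{L^{pq}}.
\]

\emph{Step 1: maximal inequalities.} The only $\ell$-interval is $(0,T]$, so \eqref{e:b2} gives $\Phi(v^T)\le2\Phi(v^0)+2\cB_\ell$. By Doob's inequality,
\begin{equation}\label{e:X}
\norm{X}_{L^{pq}}^p\le2\norm{\Phi(v^T)}_{L^q}\le8\beta^p.
\end{equation}
Every interval $(0,t]$ is a disjoint union of at most one $j$-interval for each $j$. Therefore, for each $i$,
\[
\max_t\norm{v_i^t}^{p/2}\le\norm{v_i^0}^{p/2}+\sum_{j=0}^\ell\Bigl(\sum_{j\text{-intervals }(s,t]}\bigl(\norm{v_i^t}^{p/2}-\norm{v_i^s}^{p/2}\bigr)^2\Bigr)^{1/2}.
\]
Taking the Euclidean norm in $i$ and using \eqref{e:b2}, we get $Y^{p/2}\le\Phi(v^0)^{1/2}+\sum_j\cB_j^{1/2}$. Taking norms in $L^{2q}$ yields
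\begin{equation}\label{e:Y}
\norm{Y}_{L^{pq}}\le(\ell+2)^{2/p}\beta.
\end{equation}
By \eqref{e:X}, it suffices to show that $\beta\lesssim\norm{v^0}_p+p\ell(\bar S+\sigma\sqrt q)$. We may thus assume $\beta>p\bar S$.

\emph{Step 2: the finest scale.} Let $y$ attain the minimum that defines $S(\xi)$. The point $v^{t-1}+y^t$ is feasible in the problem that defines $v^t$, and $\langle g^{t-1},\cdot\rangle$ is constant on the feasible set. Hence
\[
\cD(v^t,v^{t-1})\le\cD(v^{t-1}+y^t,v^{t-1}).
\]
This holds for each realization, so $y$ need not be adapted. Sum over $t$, and apply \eqref{e:b1} and the inequalities of H\"older and Minkowski in $i$. This gives
\[
\cB_0\le\tfrac12p^2\bigl(Y+S(\xi)\bigr)^{p-2}S(\xi)^2.
\]
By H\"older's inequality, \eqref{e:Y} and $\bar S<\beta/p$,
\begin{equation}\label{e:B0}
\norm{\cB_0}_{L^q}\le\tfrac12p^2\bigl(\norm{Y}_{L^{pq}}+\bar S\bigr)^{p-2}\bar S^2\le\tfrac12\ee p^2(\ell+2)^2\bar S^2\beta^{p-2}.
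\end{equation}

\emph{Step 3: from one scale to the next.} Let $j<\ell$. For a $j$-interval $(s,t]$, let $s'$ be the left endpoint of the $(j+1)$-interval that contains it. The terms $\Phi(v^t)-\Phi(v^s)$ in \eqref{e:pyth} telescope to the same sum at every scale, so
\[
\cB_{j+1}-\cB_j=\sum_{j\text{-intervals }(s,t]}\ \sum_{s<r\le t}\bigl\langle\Lambda_r^\top(g^s-g^{s'}),\xi_r\bigr\rangle.
\]
This has the form in \ref{g:bdg}. The vector $g^s-g^{s'}$ is orthogonal to $\cV_{s+1}$, so \eqref{e:sigma} and \eqref{e:b3} give
\[
\sum_{s<r\le t}\norm{\Lambda_r^\top(g^s-g^{s'})}^2\le\sigma^2\norm{g^s-g^{s'}}_{p'}^2\le2\ee p^2\sigma^2X^{p-2}\cD(v^s,v^{s'}).
\]
Either $s'=s$, or $(s',s]$ is the preceding $j$-interval. So these divergences sum to at most $\cB_j$. By \ref{g:bdg}, the Cauchy--Schwarz inequality and \eqref{e:X},
\begin{equation}\label{e:step}
\norm{\cB_{j+1}-\cB_j}_{L^q}\lesssim p\sigma\sqrt q\,\norm{X^{p-2}}_{L^q}^{1/2}\norm{\cB_j}_{L^q}^{1/2}\lesssim p\sigma\sqrt q\,\beta^{p-1}.
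\end{equation}

\emph{Step 4: conclusion.} By \eqref{e:B0} and \eqref{e:step},
\[
\beta^p\le\norm{v^0}_p^p+Cp^2\ell^2\bar S^2\beta^{p-2}+Cp\ell\sigma\sqrt q\,\beta^{p-1}.
\]
One of the three terms on the right is at least $\beta^p/3$. Accordingly $\beta\lesssim\norm{v^0}_p$, or $\beta\lesssim p\ell\bar S$, or $\beta\lesssim p\ell\sigma\sqrt q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:risk}]
Replace $F$ by $F/(\ee\lambda)$. The nominal plans do not change, and Proposition \ref{p:nec} applies. With Proposition \ref{p:suf} and $q=2+\ln(1/\delta)$ we obtain, for the original $\gamma$,
\[
\Bigl\lVert\max_t\gamma(z^t)\Bigr\rVert_{L^{pq}}\lesssim\lambda p^{3/2}\ln2T.
\]
The left side is thus at most $\ee^{-6}K_1\lambda$. By Markov's inequality, the probability in question is at most
\[
\ee^{-6pq}=\ee^{-12p}\delta^{6p}\le M^{-12}\delta^{24}.
\]
Replacing $z^\circ$ and $H_1,\dots,H_{s-1}$ by $0$ does not increase $\sigma$, $S(\xi)$ or $\norm{v^0}_p$. Proposition \ref{p:suf} therefore gives the same bound for the restarted plans.
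\end{proof}

\section{}\label{s:appB}

Here we prove Theorem \ref{t:main}. Write $\abs{z}\Let\cC(z)^{1/2}$, which is a Euclidean seminorm. Let $z^{(j)}$ be the final plan of level $j$, so that $z=\sum_{j=0}^{n+1}z^{(j)}$. Let $\cA_j$ be the event that level $j$ fails.

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) Consider a policy that meets \eqref{e:spec}. By Markov's inequality it has $\cC(z)>\theta_jJ$ with probability at most $1/\theta_j$. The function $\gamma$ enters $\gamma_j$ only if $\delta\le1/\theta_j$. So this policy satisfies
\[
\PP\bigl(\gamma_j(z)>1\bigr)\le2/\theta_j\le\theta_j^{-1/2}\le1/2.
\]
By Theorem \ref{t:risk}, for each fixed starting time the nominal plans for $\gamma_j$ exceed $K_1$ with probability at most $(\bar M\theta_j)^{-12}$. In particular, the deterministic initial plan of level $0$ has $\gamma_0\le K_1$. The time at which a level becomes active is random, but it takes at most $T\le\bar M$ values. A union bound gives
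\begin{equation}\label{e:fail}
\PP(\cA_j)\le\bar M^{-11}\theta_j^{-12},\qquad0\le j\le n.
\end{equation}

By construction $\gamma_j(z^{(j)})\le K_1$ for $j\le n$, and level $n+1$ applies no control. Hence $\norm{u_t}_\U\le(n+1)K_1$ for every realization. Since $n+1\lesssim\ln\ln(16+J_0/J+1/\delta)$, this is at most $K$.

Let $j_*$ be the largest integer with $\theta_{j_*}\delta\le1$. Then $0\le j_*\le n$, and $\theta_{j_*}^2\delta>1$. Outside $\cA_{j_*}$ the plans of the levels above $j_*$ are zero, so $\gamma(z)\le(j_*+1)K_1\le K$. By \eqref{e:fail}, $\PP(\cA_{j_*})\le\theta_{j_*}^{-2}<\delta$.

We turn to the cost. We have $\abs{z^{(j)}}\le K_1\sqrt{\theta_jJ}$ for $j\le n$, which is at most $4K_1\sqrt J$ if $j\le1$. For $2\le j\le n$ the plan $z^{(j)}$ vanishes outside $\cA_{j-1}$, and $\sqrt{\theta_j}=\theta_{j-1}$. So \eqref{e:fail} gives
\[
\bigl\lVert\abs{z^{(j)}}\bigr\rVert_{L^8}\le K_1\sqrt J\,\theta_{j-1}^{-1/2}.
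\]
For the last level, $\abs{z^{(n+1)}}\le\mathbf 1_{\cA_n}\sum_t\abs{H_t\xi_t}$, and $\sum_t\EE\abs{H_t\xi_t}^2\le J_0\le\theta_nJ$. By H\"older's inequality, \ref{g:conc} and \eqref{e:fail},
\[
\bigl\lVert\abs{z^{(n+1)}}\bigr\rVert_{L^8}\lesssim\PP(\cA_n)^{1/16}\sqrt{TJ_0}\le\bar M^{-11/16}\theta_n^{-3/4}\sqrt{T\theta_nJ}\le\sqrt J.
\]
Summing over the levels,
\begin{equation}\label{e:upper}
\Bigl\lVert\sum_{j=1}^{n+1}\abs{z^{(j)}}\Bigr\rVert_{L^8}\lesssim K_1\sqrt J.
\end{equation}
Together with the bound on $\abs{z^{(0)}}$, this gives $\EE[\cC(z)]\lesssim K_1^2J$, and (i) follows.

(ii) Take a policy that meets \eqref{e:spec}, and project its trajectory orthogonally in $L^2$ onto the affine functions of $\xi$. The projection preserves \eqref{e:super} and does not increase the second moment of any linear output. The projection of $u_t$ involves only $\xi_1,\dots,\xi_t$, by \ref{a:noise}. The projected policy is thus feasible in \eqref{e:aff}, and $J_{\rm aff}\le J$. The minimum in \eqref{e:aff} is attained, since $\U$ is bounded.

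Each planned value of each $L_iu_r$ at level $0$ is a Gaussian vector with second moment at most $1$. By \ref{g:conc} and a union bound,
\[
\PP(\cA_0)\le kT^2\ee^{-(K_0-1)^2/2}.
\]
Given any absolute constant $C_1$, we can therefore choose the constant in $K_0$ so that
\[
\PP(\cA_0)\le\min\bigl\{\bar M^{-11}\theta_0^{-12},\ (\eta/(C_1K_1))^8\bigr\}.
\]
Then \eqref{e:fail} holds for $j=0$. Its proof for $j\ge1$ is unchanged, and so is that of \eqref{e:upper}. The controls are bounded by $K_0+nK_1\le K$.

By Doob's inequality and \ref{g:conc}, both $\abs{z^{(0)}}$ and $\abs{z^{\rm aff}}$ have $L^8$ norm $\lesssim\sqrt J$. With \eqref{e:upper}, the $L^8$ norm of $\abs{z-z^{\rm aff}}$ is $\lesssim K_1\sqrt J$. This difference vanishes outside $\cA_0$. Hence, for $C_1$ large enough,
\[
\bigl\lVert\abs{z-z^{\rm aff}}\bigr\rVert_{L^4}\le CK_1\sqrt J\,\PP(\cA_0)^{1/8}\le\tfrac13\eta\sqrt J.
\]
It follows that
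\[
\EE[\cC(z)]\le\bigl(\sqrt{J_{\rm aff}}+\tfrac13\eta\sqrt J\bigr)^2\le J_{\rm aff}+\eta J,
\]
and that $\abs{z}$ has $L^4$ norm $\lesssim\sqrt J$.
\end{proof}

\section{}\label{s:appC}

Here we prove Theorem \ref{t:avg}. The constants $a_0,a_1$ depend only on $A,B,Q,R,\kappa$ and $\U$.

\begin{proof}[Proof of Theorem \ref{t:avg}]
\emph{The target of the block problem is attainable.} Let $\omega_r=(x_r,u_r)$ be generated by $\pi$. For $s\ge0$ put
\[
\omega_r^s\Let\EE[\omega_r\mid\cF_{s+N}]-\EE[\omega_r\mid\cF_s],\qquad s\le r\le s+2N.
\]
This sequence is adapted, starts from the state $0$, and has controls in $2\U$. It obeys the dynamics with the noise $\xi_{s+1},\dots,\xi_{s+N}$ and no later noise. It is therefore the trajectory of a policy for the block problem.

For fixed $r$, each increment of the martingale $t\mapsto\EE[\omega_r\mid\cF_t]$ appears in $\omega_r^s$ for at most $N$ values of $s$. By orthogonality,
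\[
\sum_s\EE[c(\omega_r^s)]\le N\EE[c(\omega_r)].
\]
The second moment of the final state of $\omega^s$ is at most $\EE\norm{\EE[x_{s+2N}\mid\cF_{s+N}]}^2$. So the averages of the block costs over $s=0,\dots,n-1$ have upper limit at most $NJ+\eta NJ<J'$. Some $s$ therefore gives block cost at most $J'$, and Theorem \ref{t:main}(ii) applies.

\emph{The blocks.} Since $\norm{A}\le1$, zero control has block cost
\[
J_0\le\bigl(2N\norm{Q}+\eta NJ\eps^{-2}\bigr)N\norm{W}_{\rm F}^2.
\]
Insert this in Theorem \ref{t:main}, and add the controls of two copies and of the residual. This gives the stated bound $K$.

The block problem has initial state $0$, so its modified cascade is an odd function of the noise. The copies are therefore independent, identically distributed and centred. Their expected quadratic costs add, and their sum has average cost at most
\begin{equation}\label{e:blocks}
(1+\eta)J'/N=(1+\eta)(1+2\eta)J.
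\end{equation}
The sum of their states is mean-square bounded, because $Q$ is positive definite. The bound $\EE[\cC(z)^2]\lesssim J'^2$ and the form of $c_F$ give
\[
\bigl(\EE\norm{\zeta_i}^4\bigr)^{1/4}\le\mu\Let C\eps/\sqrt\eta.
\]

\emph{The residual.} Let $m_i\Let\norm{y_{iN}}$, measured after the transfer at time $iN$. A round that starts from $y$ ends in a state of norm at most $(\norm{y}-\rho)_+$. During the round, the states and controls are bounded by a constant multiple of $\norm{y}$. At most $1+m_i/\rho$ rounds of period $i$, including the final incomplete one, start from a non-zero state. So the residual costs at most $a_0(m_i^2+m_i^3)$ in period $i$.

If $a$ is large enough, \eqref{e:N} gives $\rho\lfloor N/\kappa\rfloor\ge2\mu$. Then $m_1\le\norm{x_0}$, and
\begin{equation}\label{e:lindley}
m_{i+1}\le(m_i-2\mu)_++\norm{\zeta_{i-1}},\qquad i\ge1,
\end{equation}
with $\zeta_{i-1}$ independent of $m_i$. By Minkowski's inequality we obtain the drift condition
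\[
\EE[m_{i+1}^4\mid m_i]\le\bigl((m_i-2\mu)_++\mu\bigr)^4\le m_i^4-\mu m_i^3+2\mu^4.
\]
The last inequality follows from $(m_i-\mu)^4\le m_i^3(m_i-\mu)$ if $m_i\ge2\mu$, and from $m_i^3(\mu-m_i)\le\mu^4$ otherwise. Summing over $i$,
\begin{equation}\label{e:cesaro}
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\EE[m_i^3]\le2\mu^3.
\end{equation}
By H\"older's inequality the corresponding limit for $m_i^2$ is at most $2\mu^2$. The average cost of the residual is therefore at most
\[
2a_0(\mu^2+\mu^3)/N\le a_1\eta^{-3/2}(\eps^2+\eps^3)/N\le\eta^2J,
\]
by \eqref{e:N} with $a\ge a_1$. With \eqref{e:blocks} and the triangle inequality in $L^2$,
\[
J(\hat\pi)\le\bigl(\sqrt{(1+\eta)(1+2\eta)}+\eta\bigr)^2J\le(1+3\eta)^2J\le(1+15\eta)J.
\]

\emph{Mean-square boundedness.} Let $\tilde m_i$ satisfy \eqref{e:lindley} with equality, starting from $\tilde m_1=0$. By induction, $m_i\le\tilde m_i+\norm{x_0}$. The recursion is monotone, starts from $0$, and has independent identically distributed inputs. So $\tilde m_i$ is stochastically increasing in $i$. Since \eqref{e:cesaro} holds for $\tilde m_i$ as well, $\sup_i\EE[\tilde m_i^3]\le2\mu^3$. Thus the residual is mean-square bounded, and so is the state.
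\end{proof}

\end{document}
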